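# Softmax Attention with Frozen Random Offsets Has No Spurious Local Minima and Trains from Almost Every Initialization

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees that gradient descent (GD) fits a Transformer to general data usually require a good starting point or infinitely many heads. We ask two questions. (1) Can a finite Softmax attention layer of fixed embedding dimension have no spurious local minima, however large the dataset? (2) Can it then be trained from almost every initialization? Both answers are yes once each head has a frozen random offset in its score matrix. The offset may be arbitrarily small.

Consider $N$ generic sequences of $n\ge3$ tokens with arbitrary labels. Let the embedding dimension $D$ be at least a constant times the head dimension, and let the number of heads be at least a constant times $\max(N,Nn/D)$. With query, key and value matrices all trained, every critical point has zero loss or is a strict saddle. GD converges to zero loss from almost every point of any prescribed ball, under a norm penalty that vanishes on that ball. Without offsets the landscape result is false, however many heads are used. The main tool is the Ax–Schanuel theorem on the transcendence of exponential functions.

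## 1 Introduction

Transformers are trained by gradient methods on a non-convex loss, and it is not well understood why this succeeds. Song et al. (2024) asked which attention architectures guarantee convergence of GD, and from which initial weights. For one layer with $H$ heads, they proved linear convergence when $HD\ge Nn$ and the initial residual is small relative to the conditioning of the initial features. They also gave a Softmax example in which the gradient vanishes at positive loss. They left open how to relax the assumptions on the initialization and on the embedding size.

Arguments of this kind keep the weights close to where they started. To remove the initial condition, one must control every point at which GD could stop, including points where the features are degenerate. Width alone does not give this control. Fully connected networks can have suboptimal local minima at every width (Ding et al., 2022), and we show that attention layers can too.

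In those bad minima, many heads compute the same attention pattern. We prove that a generic breaking of the symmetry between heads removes all bad minima. Our contributions are as follows.

- **Landscape.** With generic frozen offsets, every second-order critical point has zero loss (Theorem 1). The embedding dimension need not grow with $N$ or $n$, and the number of heads is explicit.
- **Convergence.** With a norm penalty that is inactive on bounded weights, GD reaches zero loss from almost every initialization (Theorem 2). No condition is placed on the initial loss, the initial features or the trajectory.
- **Necessity.** Without offsets, almost every large set of inputs admits labels for which there is a stable spurious local minimum, for every $H\ge2$ (Theorem 3).

## 2 Related Work

Wu et al. (2023), Song et al. (2024), Deora et al. (2024), Qin et al. (2025) and Arda et al. (2026) analyze shallow Transformers near a suitable initialization. Barboni et al. (2026) treat infinitely deep and wide Transformers with small initial loss. Tarzanagh et al. (2023) study token selection, and Goel et al. (2026) study a linear regression task.

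A second line of work follows Chizat and Bach (2018) and sends the number of heads to infinity. Gao et al. (2024) and Petit et al. (2026) obtain optimality guarantees under the assumption that the limiting flow converges. Herty and Liu (2026) obtain global convergence for one layer with entropic regularization. To our knowledge, no earlier theorem gives zero loss from almost every initialization for a finite Softmax layer of fixed embedding dimension on arbitrarily many samples.

Wide fully connected networks have no spurious valleys (Venturi et al., 2019). They can still have non-strict local minima, obtained by duplicating neurons (Fukumizu and Amari, 2000; Ding et al., 2022). Our Theorem 3 adapts that construction. Fukumizu et al. (2019) observed that vector-valued output weights tend to turn duplicated neurons into saddles, and we use the same mixed Hessian block.

Removing bad critical points by a generic perturbation and a dimension count is also an established idea. It appears for low-rank and quadratic models (Boumal et al., 2016; Du and Lee, 2018), with separate noise for each sample and neuron (Soudry and Carmon, 2016), and with a separate regularization coefficient for each neuron (Liang et al., 2022). Here a head has only $D^2$ perturbation parameters against arbitrarily many samples, and the equations are transcendental. The new step is to obtain the required codimension from the theorem of Ax (1971).

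## 3 Notations and Problem Description

The data are sequences $X_i\in\mathbb R^{n\times D}$ with labels $y_i\in\mathbb R^n$, for $i=1,\dots,N$. We stack them into $X$ and $y$ and write $m=Nn$. Head $h$ has trained matrices $W_h^Q,W_h^K,W_h^V\in\mathbb R^{D\times d}$, a fixed nonzero output vector $W_h^O\in\mathbb R^d$, and a fixed **offset** $A_h\in\mathbb R^{D\times D}$. With the Softmax taken along rows, the layer is

$$
\mathsf{MH}(M;X_i)=\sum_{h=1}^H \operatorname{Softmax}\big(X_iW_hX_i^\top\big)X_iW_h^VW_h^O,
\qquad W_h=A_h+\frac{W_h^Q(W_h^K)^\top}{\sqrt d}.
\tag{1}
$$

The variables are $M=(W^Q,W^K,W^V)$, and the loss is

$$
f(M)=\tfrac12\|\mathsf{MH}(M;X)-y\|^2 .
\tag{2}
$$

Setting $A_h=0$ gives the model of Song et al. (2024). Offsets arise when $D$ query and key columns of a wider head are left at their random initial values. They also arise when a pretrained score matrix receives a low-rank update, in the manner of Hu et al. (2022).

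All norms are Euclidean or Frobenius, and $w=(W^Q,W^K)$. A point is **second-order critical** if the gradient vanishes and the Hessian is positive semidefinite. Any other critical point is a **strict saddle**. "Almost every" refers to Lebesgue measure.

**Assumption 1.** The entries of $X$ are algebraically independent over $\mathbb Q$, and

$$
n\ge3,\qquad D\ge200d,\qquad H\nu\ge2Nn+2,
$$

where

$$
\nu:=\min\big\{\max(1,\lfloor n/6\rfloor),\ \lfloor D/200\rfloor-d+1\big\}\ \ge 1 .
$$

Almost every $X$ has algebraically independent entries. Since $\nu\ge1$, it is always enough to take $H\ge2Nn+2$. If $D\ge400d$, then $\nu\ge\min(n,D)/400$, and $H\ge1200\max(N,Nn/D)$ is enough. We have not optimized the constants.

## 4 Convergence Analysis

We first give the results for generic offsets and then compare them with the case of zero offsets. All proofs are in the Appendix.

### 4.1 Convergence to a global optimum

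**Theorem 1.** Under Assumption 1, for almost every $(A_1,\dots,A_H)$ the following hold for every $y\in\mathbb R^{Nn}$.

1. Every second-order critical point of $f$ has zero loss. In particular, every local minimum is global.
2. From almost every initialization, the gradient flow of $f$ either converges to a point of zero loss or satisfies $\|M_t\|\to\infty$.

**Remark 1.** The conclusion holds with probability one for independent Gaussian offsets of any positive variance. For $n\ge D\ge400d$, the head count agrees up to a constant with the condition $HD\ge Nn$ of Song et al. (2024). For $d=1$, the dimension $D=200$ serves all $N$ and all $n\ge3$, with $O(Nn)$ trained parameters. That order is necessary to fit arbitrary labels.

Theorem 1 leaves divergence of the weights as the only way to fail. We remove it by running GD on a penalized loss:

$$
M_{t+1}=M_t-\eta\nabla F(M_t),\qquad
F(M)=f(M)+\psi_1(\|w\|^2)+\psi_2(\|W^V\|^2).
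\tag{3}
$$

A penalty could create new local minima. The next theorem shows that it can be chosen so that GD is not trapped by any.

**Theorem 2.** Under Assumption 1, for almost every $(A_1,\dots,A_H)$ the following hold for every $y$ and every radius $B>0$.

1. **Zero loss.** There is $R_0\ge B$ with the following property. Take any $R\ge R_0$, and let
$$\psi_1(s)=(s-B^2)_+^3,\qquad \psi_2(s)=(s-R^2)_+^3 .$$
For every sufficiently small $\eta>0$ and almost every $M_0$ with $\|M_0\|\le B$, the iterates (3) converge to a point $M_\infty$ with $f(M_\infty)=0$.

2. **Weight decay.** For every $\lambda_1>0$ there is $C$ with the following property. Take any $\lambda_2\in(0,1]$, and let $\psi_j(s)=\lambda_js/2$. For every sufficiently small $\eta>0$ and almost every $M_0$ with $\|M_0\|\le B$, the iterates converge and $f(M_\infty)\le C\lambda_2$.

**Remark 2.** The number of heads does not depend on $B$, on the labels or on the conditioning of the data. The initial attention may be nearly saturated, and the initial loss may be arbitrarily large. In part 1, the update is plain GD on (2) whenever $\|w\|\le B$ and $\|W^V\|\le R$.

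**Remark 3.** The proof runs as follows. At a critical point with residual $r\ne0$, a vector-valued function $G_r$ vanishes at every score matrix $W_h$. Second-order criticality forces its derivative to degenerate for many heads. The direction of $r$ has only $m-1$ parameters. It therefore suffices to show that, for fixed $r$, degeneracy imposes at least $\nu$ conditions on each offset.

If this failed, $G_r$ would have a large manifold of degenerate zeros. On that manifold, the exponentials of the attention scores would satisfy on the order of $D^2$ independent algebraic relations. Ax's theorem and the genericity of $X$ allow only on the order of $D(d+\nu)$.

### 4.2 With and without offsets: identical heads can trap training

**Theorem 3.** Let $A_h=0$ for all $h$. Let $D,d\ge1$, $n\ge2$ and $N\ge3D^4$. For almost every $X$ there are labels $y$ such that, for every $H\ge2$, the loss $f$ has a local minimum that is not global. Gradient flow from an open set of initializations stays bounded and keeps its loss bounded away from zero.

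**Remark 4.** The Softmax example of Song et al. (2024) is a stationary point for the query matrix. Theorem 3 gives stable traps with all three matrices trained. By Theorem 1, under Assumption 1 these traps can be removed without changing the kernel.

## 5 Conclusion and Future Work

With generic offsets, a finite Softmax attention layer has no spurious second-order critical points on generic datasets of any size. With a norm penalty, GD fits arbitrary labels from almost every initialization.

The results have limits. They concern one unmasked layer. The constants $R_0$ and $C$ and the admissible step size come from compactness, so we obtain no bound on the training time. They may deteriorate as the offsets shrink. For $n\ll D$ we use more heads than Song et al. (2024). It remains open whether unpenalized training can diverge with positive probability, and whether generic labels can replace the offsets.

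## References

- Absil, Kurdyka (2006). On the stable equilibrium points of gradient systems. *Systems & Control Letters* 55.
- Absil, Mahony, Andrews (2005). Convergence of the iterates of descent methods for analytic cost functions. *SIAM J. Optim.* 16.
- Arda, Cayci, Eryilmaz (2026). Finite-time analysis of gradient descent for shallow Transformers. arXiv:2601.16514.
- Ax (1971). On Schanuel's conjectures. *Ann. of Math.* 93.
- Barboni, de Hoop, Furuya, Peyré (2026). Training infinitely deep and wide Transformers. arXiv:2605.17660.
- Boumal, Voroninski, Bandeira (2016). The non-convex Burer–Monteiro approach works on smooth semidefinite programs. *NeurIPS*.
- Chizat, Bach (2018). On the global convergence of gradient descent for over-parameterized models using optimal transport. *NeurIPS*.
- Deora, Ghaderi, Taheri, Thrampoulidis (2024). On the optimization and generalization of multi-head attention. *TMLR*.
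- Ding, Li, Sun (2022). Suboptimal local minima exist for wide neural networks with smooth activations. *Math. Oper. Res.* 47.
- van den Dries (1998). *Tame Topology and O-minimal Structures*. Cambridge University Press.
- van den Dries, Miller (1994). On the real exponential field with restricted analytic functions. *Israel J. Math.* 85.
- Du, Lee (2018). On the power of over-parametrization in neural networks with quadratic activation. *ICML*.
- Fukumizu, Amari (2000). Local minima and plateaus in hierarchical structures of multilayer perceptrons. *Neural Networks* 13.
- Fukumizu, Yamaguchi, Mototake, Tanaka (2019). Semi-flat minima and saddle points by embedding neural networks to overparameterization. *NeurIPS*.
- Gao et al. (2024). Global convergence in training large-scale Transformers. arXiv:2410.23610.
- Goel, Soltanolkotabi, Bartlett (2026). Training dynamics of softmax self-attention: fast global convergence via preconditioning. arXiv:2603.01514.
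- Herty, Liu (2026). A mean-field theory of Transformers. arXiv:2608.25055.
- Hu et al. (2022). LoRA: low-rank adaptation of large language models. *ICLR*.
- Kurdyka (1998). On gradients of functions definable in o-minimal structures. *Ann. Inst. Fourier* 48.
- Lang (2002). *Algebra*, third edition. Springer.
- Lee, Panageas, Piliouras, Simchowitz, Jordan, Recht (2019). First-order methods almost always avoid strict saddle points. *Math. Program.* 176.
- Liang, Sun, Srikant (2022). Revisiting landscape analysis in deep neural networks: eliminating decreasing paths to infinity. *SIAM J. Optim.* 32.
- Petit, Poon, Peyré (2026). On the global convergence of gradient flow for wide shallow models beyond homogeneous nonlinearities. arXiv:2605.10775.
- Qin, Zhou, Jiang, Zhu (2025). On the convergence of gradient descent on learning Transformers with residual connections. arXiv:2506.05249.
- Song, Han, Zhang, Ding, Hong (2024). Unraveling the gradient descent dynamics of Transformers. arXiv:2411.07538.
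- Soudry, Carmon (2016). No bad local minima: data independent training error guarantees for multilayer neural networks. arXiv:1605.08361.
- Tarzanagh, Li, Thrampoulidis, Oymak (2023). Transformers as support vector machines. arXiv:2308.16898.
- Venturi, Bandeira, Bruna (2019). Spurious valleys in one-hidden-layer neural network optimization landscapes. *JMLR* 20.
- Wu, Liu, Chrysos, Cevher (2023). On the convergence of encoder-only shallow Transformers. *NeurIPS*.

## A Appendix

### A.1 Notations

A **row** is a pair $\alpha=(i,k)$, and $x_\alpha=x_{ik}\in\mathbb R^D$ is the corresponding token. Given scores $z_\alpha\in\mathbb R^n$, put $s_\alpha=\operatorname{Softmax}(z_\alpha)$ and

$$
\bar x_\alpha=\sum_j s_{\alpha j}x_{ij},\qquad
\Sigma_\alpha=\sum_j s_{\alpha j}(x_{ij}-\bar x_\alpha)(x_{ij}-\bar x_\alpha)^\top .
$$

A matrix $W\in\mathbb R^{D\times D}$ gives the scores $z_{ikj}=x_{ik}^\top Wx_{ij}$. For $r\in\mathbb R^m$, define $G_r(W)=\sum_\alpha r_\alpha\bar x_\alpha\in\mathbb R^D$. Its differential is

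$$
\mathrm dG_r(W)[\Delta]=\sum_\alpha r_\alpha\Sigma_\alpha\Delta^\top x_\alpha .
\tag{4}
$$

For $Q,K\in\mathbb R^{D\times d}$, put $g_{r,A}(Q,K)=G_r(A+QK^\top/\sqrt d)$. Write $g_h$ for $g_{r,A_h}$ evaluated at $w_h=(W^Q_h,W_h^K)$. Then

$$
\langle r,\mathsf{MH}(M;X)\rangle=\sum_h\langle g_h,W_h^VW_h^O\rangle .
\tag{5}
$$

Let $\sigma_\nu$ denote the $\nu$-th largest singular value. Put $p=d+\nu-1$ and $D'=\lfloor D/2\rfloor$. Assumption 1 gives $D\ge200p$.

We use four known results.

**(F1) Tame geometry** (van den Dries and Miller, 1994; van den Dries, 1998). Sets and maps described by first-order formulas in real polynomials and $\exp$ are definable in the o-minimal structure $\mathbb R_{\rm an,exp}$. In this structure:

- A definable family of nonempty sets has a definable selection.
- The domain of a definable map splits into finitely many cells on which the map is analytic. Each cell is analytically diffeomorphic to an open box.
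- Projections do not increase dimension, and the dimension of a family is at most that of its base plus the largest dimension of a fiber.
- A set of less than full dimension is null.

**(F2) Ax–Schanuel** (Ax, 1971, Theorem 3). Let $\zeta_1,\dots,\zeta_\ell$ be real-analytic functions on an open box. Suppose no nontrivial rational linear combination of them is constant. Then

$$
\operatorname{trdeg}_{\mathbb R}\mathbb R(\zeta_1,\dots,\zeta_\ell,e^{\zeta_1},\dots,e^{\zeta_\ell})\ge\ell+\operatorname{rank}\mathrm d\zeta ,
$$

where the rank is the maximal rank of the Jacobian.

**(F3) Derivations** (Lang, 2002, VIII.5). Let $\mathbb L/\mathbb K$ be a field extension in characteristic zero. A derivation $\mathbb L\to\mathbb L$ that vanishes on $\mathbb K$ can be prescribed freely on a transcendence basis, and those values determine it.

**(F4) Gradient methods** (Kurdyka, 1998; Absil et al., 2005; Lee et al., 2019). Let $F$ be definable, $C^2$ and bounded below.

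- Every gradient flow trajectory either converges to a critical point or tends to infinity.
- Suppose the sublevel sets are compact, and fix a bounded set of initial points. For all sufficiently small step sizes, GD from these points never increases $F$ and converges to a critical point.
- In both cases, the initial points whose limit is a strict saddle form a null set.

For GD, only a Hessian bound near a compact sublevel set is needed. For the flow, the stable manifold argument is applied to the time-one map.

### A.2 Lemmas of Theorems 1 and 2

Assumption 1 is in force in all four lemmas. Define

$$
(\kappa,\tau)=
\begin{cases}
\big(\lfloor D'/n\rfloor(D'-n),\ 2n/3\big),& n\le D/8,\\
(D,\ D/10),& n>D/8 .
\end{cases}
$$

In the first case $\kappa\tau\ge\frac23(D'-n)^2\ge\frac23(0.37D)^2$. So in both cases

$$
\kappa\tau\ge D^2/11 .
\tag{6}
$$

For $\alpha=(i,k)$, let $\mathcal T_\alpha$ be the space of tensors $x_\alpha\otimes Z$, where $Z\in\mathbb R^{D\times D}$ has all its rows in the span of the tokens of $X_i$.

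**Lemma 1.**

1. For any set of at most $\kappa$ rows, the sum of the spaces $\mathcal T_\alpha$ is direct.
2. Let $\Pi$ be an orthogonal projection of $\mathbb R^D$ with kernel of dimension $2(\nu-1)$. At every $z_\alpha$ we have $\Pi\Sigma_\alpha\ne0$, and the differential of $z_\alpha\mapsto\Pi\Sigma_\alpha$ has rank at least $\tau$.

The next lemma is the core of the paper.

**Lemma 2.** For every $r\neq0$, the set

$$
\mathcal B_r=\{A:\ g_{r,A}(Q,K)=0\text{ and }\operatorname{rank}\mathrm dg_{r,A}(Q,K)<\nu\text{ for some }Q,K\}
$$

has dimension at most $D^2-\nu$.

**Lemma 3.** Almost every $(A_1,\dots,A_H)$ has the following property. For each $\rho>0$ there is $c>0$ such that, for all $r$ and all $w$ with $\|w\|\le\rho$, at most $(m-1)/\nu$ heads satisfy

$$
\|g_h\|+\sigma_\nu(\mathrm dg_h)<c\|r\| .
$$

**Lemma 4.** Fix offsets as in Lemma 3, and fix $\rho>0$. Let $\psi_1,\psi_2$ be nondecreasing and $C^2$. At a second-order critical point of $F$ with $\|w\|\le\rho$, put

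$$
r=\mathsf{MH}(M;X)-y,\qquad \lambda_1=2\psi_1'(\|w\|^2),\qquad \lambda_2=2\psi_2'(\|W^V\|^2).
$$

Then

$$
\|r\|^2\le C\big(\lambda_2^2\|W^V\|^2+\lambda_1\lambda_2\big),
\tag{7}
$$

where $C$ depends only on $X$, $W^O$, the offsets and $\rho$.

### A.3 Proof of Theorems 1 and 2

Fix offsets as in Lemma 3.

**Proof of Theorem 1.** Lemma 4 with $\psi_1=\psi_2=0$ gives $r=0$ at every second-order critical point. Part 2 then follows from (F4). ∎

**Proof of Theorem 2.** In both parts, $F$ is definable and $C^2$, with compact sublevel sets. By (F4), for small $\eta$ and almost every $M_0$ with $\|M_0\|\le B$, GD converges to a second-order critical point with $F(M_\infty)\le F(M_0)$.

The value $F(M_0)$ is bounded independently of $R\ge B$ in part 1, and independently of $\lambda_2\le1$ in part 2. The term $\psi_1$ therefore gives $\|w\|\le\rho$ at the limit, with $\rho$ independent of these parameters. The constants below are independent of them as well.

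The output is linear in $W^V$. Taking the inner product of $\nabla_{W^V}F=0$ with $W^V$ gives

$$
\lambda_2\|W^V\|^2=-\langle r,r+y\rangle\le\min\{\|r\|\|y\|,\ \|y\|^2/4\}.
\tag{8}
$$

For part 2, (7) and (8) give $\|r\|^2\le C\lambda_2(\|y\|^2/4+\lambda_1)$, as required.

For part 1, define $\lambda_1,\lambda_2$ as in Lemma 4. If $\lambda_2=0$, then (7) gives $r=0$. Otherwise $\|W^V\|>R$, and (8) gives

$$
\lambda_2\|W^V\|\le\|r\|\|y\|/R .
$$

Stationarity in $w$ and (5) give $\lambda_1\|w\|\le C\|r\|\|W^V\|$. Since $\lambda_1=0$ unless $\|w\|>B$, we get $\lambda_1\le C\|r\|\|W^V\|/B$. Substituting into (7),

$$
\|r\|^2\le C\|r\|^2\left(\frac{\|y\|^2}{R^2}+\frac{\|y\|}{BR}\right).
$$

For large $R$ this forces $r=0$. ∎

### A.4 Proof of Theorem 3

Let $e_1$ be the first basis vector of $\mathbb R^D$, and let $W_*=e_1e_1^\top$.

**Step 1: for almost every $X$ there is $r$ with**

$$
G_r(W_*)=0,\qquad \mathrm dG_r(W_*)=0,\qquad \nabla^2\langle e_1,G_r\rangle(W_*)\succ0 .
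\tag{9}
$$

Suppose there is no such $r$. The first two conditions define a linear space of vectors $r$, and the corresponding Hessians miss the positive definite cone. By separation, some nonzero $P\succeq0$ is orthogonal to all these Hessians. Hence there is a linear functional $L$ such that

$$
\big\langle P,\nabla_W^2\langle e_1,\bar x_\alpha\rangle\big\rangle+L(\bar x_\alpha,\mathrm d_W\bar x_\alpha)=0\quad\text{at }W_*
\tag{10}
$$

for every row $\alpha$.

For $\alpha=(i,1)$, the left side is an analytic function of $X_i$. It belongs to a fixed space of dimension at most $D+D^3+D^4\le N$. For almost every $X$, only the zero function in this space vanishes at all of $X_1,\dots,X_N$. So (10) holds for the first row of every sequence.

Apply it to the sequence $(x,x+u,\dots,x+u)$. Here

$$
\bar x=x+\phi(x^\top Wu)\,u,\qquad \phi(t)=\frac{(n-1)e^t}{1+(n-1)e^t}.
$$

We have $\phi'=\phi(1-\phi)$ and $\phi''=\phi(1-\phi)(1-2\phi)$. So (10) is a polynomial identity of degree at most three in $\phi(x_1u_1)$, with coefficients in $\mathbb R[x,u]$. The function $\phi(x_1u_1)$ is transcendental over $\mathbb R(x,u)$, so the cubic coefficient $2u_1P[xu^\top,xu^\top]$ vanishes identically. Since $P\succeq0$ and rank-one matrices span $\mathbb R^{D\times D}$, we get $P=0$, a contradiction.

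**Step 2: the local minimum.** Choose $M_*$ with $W_h=W_*$ and $W_h^VW_h^O=e_1/H$ for all $h$. Put $y=\mathsf{MH}(M_*;X)-r$, which does not depend on $H$. By (5) and (9),

$$
f(M)-f(M_*)=\sum_h\langle G_r(W_h),W_h^VW_h^O\rangle+\tfrac12\|\mathsf{MH}(M;X)-\mathsf{MH}(M_*;X)\|^2 .
$$

By (9) and Taylor's theorem, every summand is nonnegative near $M_*$. So $M_*$ is a local minimum, with loss $\|r\|^2/2>0$.

It is not global. Moving all the value weight to the first head leaves the output unchanged. The second head can then be placed at $(1+\varepsilon)W_*$, where $G_r\ne0$. Giving it a small value vector in the direction $-G_r$ lowers the loss.

Finally, local minima of analytic functions are Lyapunov stable for gradient flow (Absil and Kurdyka, 2006). Trajectories that start close to $M_*$ therefore stay in a bounded neighborhood on which $f\ge f(M_*)$. ∎

### A.5 Proof of Lemmas in Section A.2

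A nonzero polynomial with rational coefficients cannot vanish at $X$. In particular, any $D$ or fewer tokens are linearly independent.

**Proof of Lemma 1 (1).** If $n>D/8$, the vectors $x_\alpha$ are independent and the claim follows.

Let $n\le D/8$, and let $S$ be the given set of rows. It suffices to show that the tensors $x_{ik}\otimes x_{ij}$, for $(i,k)\in S$ and $1\le j\le n$, are independent. By algebraic independence, it is enough to find one dataset for which they are.

Pack the sequences that meet $S$ greedily into groups, each containing at most $D'$ rows of $S$. Every group but the last contains more than $D'-n$ such rows. So there are at most $\lfloor D'/n\rfloor$ groups.

Write $x_{ij}=(u_{ij},v_{ij})\in\mathbb R^{D'}\times\mathbb R^{D'}$, with a final zero if $D$ is odd. Within each group, let the $u_{ik}$ with $(i,k)\in S$ be distinct basis vectors. Give each group its own block of $n$ coordinates in the second factor, and let $v_{ij}$ be the $j$-th basis vector of that block. The projected tensors $u_{ik}\otimes v_{ij}$ are then distinct basis tensors. ∎

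**Proof of Lemma 1 (2).** All Softmax weights are positive, so $\Sigma_\alpha$ has rank $\min(n-1,D)>2(\nu-1)$. Hence $\Pi\Sigma_\alpha\ne0$. Next,

$$
\frac{\partial(\Pi\Sigma_\alpha\Pi)}{\partial z_{\alpha j}}=s_{\alpha j}\big(b_jb_j^\top-\Pi\Sigma_\alpha\Pi\big),\qquad b_j=\Pi(x_{ij}-\bar x_\alpha).
$$

The $b_j$ span at least $\min(n,D)-1-2(\nu-1)$ dimensions. Independent vectors have independent squares, and subtracting a common matrix loses at most one dimension. So the differential has rank at least $\min(n,D)-2\nu$.

If $n>D/8$, this is at least $D/10$, since $\nu\le D/200$. If $n\le D/8$ and $\nu\ge2$, it is at least $2n/3$, since $n\ge6\nu$.

In the remaining case, $n\le D/8$ and $\Pi=I$. The tokens of $X_i$ are independent, so $\Sigma_\alpha$ linearly determines the products $s_{\alpha j}s_{\alpha l}$ for $j\ne l$. A direction in the kernel of the differential thus satisfies $\delta\log s_{\alpha j}+\delta\log s_{\alpha l}=0$ for all $j\ne l$. As $n\ge3$, this forces $\delta s_\alpha=0$. The rank is therefore $n-1\ge2n/3$. ∎

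**Proof of Lemma 2.** Suppose $\mathcal B_r$ has codimension at most $\nu-1$.

**Step 1: an analytic family of degenerate zeros.** By (F1), there is a cell $\Omega\subset\mathcal B_r$ of codimension at most $\nu-1$ on which witnesses $Q(A),K(A)$ can be chosen analytically. Put $W(A)=A+Q(A)K(A)^\top/\sqrt d$.

Differentiating $G_r(W(A))=0$ along a tangent vector $\dot A$ of $\Omega$ gives

$$
\mathrm dG_r(W(A))[\dot A]=-\mathrm dg_{r,A}[\dot Q,\dot K].
$$

So $\mathrm dG_r(W(A))$ has rank at most $\nu-1$ on the tangent space, and rank at most $2(\nu-1)$ on $\mathbb R^{D\times D}$.

Apply (F1) again, passing to a smaller cell of the same dimension. We obtain an analytic matrix $Y(A)$ with $2(\nu-1)$ orthonormal columns whose span contains the range of $\mathrm dG_r(W(A))$. For arbitrary scores $z$, define

$$
E(z;Y)=\sum_\alpha r_\alpha\,x_\alpha\otimes(I-YY^\top)\Sigma_\alpha(z_\alpha).
$$

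Let $z(A)$ be the scores given by $W(A)$. By (4),

$$
E(z(A);Y(A))=0\quad\text{on }\Omega .
\tag{11}
$$

We identify arrays $c=(c_{ikj})$ with block-diagonal $m\times m$ matrices having $N$ blocks. Fix $A_0\in\Omega$. Let $\mathcal J$ be the span of the $z$-gradients of the coordinates of $E$ at $(z(A_0);Y(A_0))$. Let $\mathcal R$ be the real span of all **rational** arrays $c$ for which $\langle c,z(A)\rangle$ is constant on $\Omega$.

**Step 2: $\mathcal J\cap\mathcal R$ has codimension at most $3Dp$ in $\mathcal J$.** Choose an integer matrix $\Lambda$ whose $\ell$ columns form a basis of $\mathcal R^\perp$. Then

$$
z(A)=z(A_0)+\Lambda\zeta(A)
$$

for analytic functions $\zeta_1,\dots,\zeta_\ell$.

These functions satisfy the hypothesis of (F2). Indeed, every rational vector $b$ equals $\Lambda^\top c$ for some rational $c$. If $\langle b,\zeta\rangle$ is constant, then $c\in\mathcal R$, and so $b=0$.

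The vector $\zeta(A)$ is an affine function of $W(A)$. Let $\ell'$ be the rank of its linear part, so that $\operatorname{trdeg}_{\mathbb R}\mathbb R(\zeta)\le\ell'$. The differential of $W$ is the inclusion of the tangent space of $\Omega$ plus a map of rank at most $2Dd$. Its image thus has codimension at most $2Dd+\nu-1$, which gives

$$
\operatorname{rank}\mathrm d\zeta\ge\ell'-2Dd-(\nu-1).
$$

By (F2),

$$
\operatorname{trdeg}_{\mathbb R}\mathbb R(e^\zeta)\ge\ell-2Dd-(\nu-1).
$$

The matrix $Y$ has $2D(\nu-1)$ entries. So the function field $\mathbb L=\mathbb R(e^\zeta,Y)$ has transcendence degree at least $\ell-3Dp$ over $\mathbb R(Y)$.

Since $\Lambda$ is integral, $E(z(A_0)+\Lambda\zeta;Y)$ is a rational expression in $e^\zeta$ and $Y$, with real coefficients and positive denominators. Apply to (11) a derivation $\partial$ of $\mathbb L$ that vanishes on $\mathbb R(Y)$. By the chain rule, the vector $(\partial e^{\zeta_a}/e^{\zeta_a})_{a\le\ell}$ lies in the kernel of the matrix $(\mathrm d_zE)\Lambda$. By (F3), these vectors span at least $\ell-3Dp$ dimensions over $\mathbb L$.

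Hence every minor of $(\mathrm d_zE)\Lambda$ of order greater than $3Dp$ vanishes on $\Omega$, and in particular at $A_0$. So the orthogonal projection of $\mathcal J$ to $\mathcal R^\perp$ has rank at most $3Dp$. Its kernel is $\mathcal J\cap\mathcal R$.

**Step 3: $\mathcal R$ has a subspace of codimension at most $4Dp$ in which every matrix has rank at most $9p$.** Write vectors of $\mathbb R^D$ as $(u,v)$ with $u,v\in\mathbb R^{D'}$, ignoring the last coordinate if $D$ is odd. Let $T$ be the $0$–$1$ matrix with $(u,v)^\top T(u',v')=\langle u,v'\rangle$.

The tangent space of $\Omega$ at $A_0$ has a complement spanned by at most $\nu-1$ matrix units. It therefore contains some $\dot A$ with $\operatorname{rank}(\dot A-T)\le\nu-1$. The derivative of $W$ in this direction is

$$
\dot W=\dot A+(\dot QK^\top+Q\dot K^\top)/\sqrt d=T+L_1L_2^\top
$$

for some $L_1,L_2\in\mathbb R^{D\times2p}$. For an array $c$, define a quadratic form in $\Xi=(\xi_{ik})\in\mathbb R^{m\times D}$ by

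$$
q_c(\Xi)=\sum_{i,k,j}c_{ikj}\,\xi_{ik}^\top\dot W\xi_{ij}.
$$

For $c\in\mathcal R$, differentiating the constant $\langle c,z(A)\rangle$ gives $q_c(X)=0$.

We now use derivations of the field $\mathbb R$ over $\mathbb Q$, which form a real vector space. The entries of $X$ are algebraically independent, so by (F3) the linear map $\partial\mapsto\partial X$ is onto $\mathbb R^{m\times D}$. The derivations that kill the $4Dp$ entries of $L_1$ and $L_2$ therefore have as image a subspace $\mathcal D$ of codimension at most $4Dp$.

For rational $c\in\mathcal R$, such a derivation kills the coefficients of $q_c$. Applying it once and then twice to $q_c(X)=0$ gives

$$
\langle\nabla q_c(X),\partial X\rangle=0,\qquad
\langle\nabla q_c(X),\partial^2X\rangle+2q_c(\partial X)=0 .
\tag{12}
$$

Both identities are linear in $c$, so they hold for all $c\in\mathcal R$.

By the first identity, $\nabla q_c(X)\in\mathcal D^\perp$. Hence $\mathcal R'=\{c\in\mathcal R:\nabla q_c(X)=0\}$ has codimension at most $4Dp$ in $\mathcal R$. By the second, $q_c$ vanishes on $\mathcal D$ for every $c\in\mathcal R'$. Such a quadratic form has rank at most $8Dp$.

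Let $U=\{u\in\mathbb R^{D'}:L_1^\top(u,0)=L_1^\top(0,u)=0\}$, so that $\dim U\ge D'-4p\ge0.47D$. Restrict $q_c$ to $\xi_\alpha=(u_\alpha,v_\alpha)$ with $u_\alpha,v_\alpha\in U$. It becomes $\sum c_{ikj}\langle u_{ik},v_{ij}\rangle$, a quadratic form of rank $2\operatorname{rank}(c)\dim U$. Therefore

$$
\operatorname{rank}(c)\le\frac{4Dp}{0.47D}\le9p\qquad\text{for }c\in\mathcal R'.
$$

**Step 4: contradiction.** By Steps 2 and 3, $\mathcal J\cap\mathcal R'$ has codimension at most $7Dp$ in $\mathcal J$ and consists of matrices of rank at most $9p$.

By (11) and Lemma 1, the support of $r$ has more than $\kappa$ rows. Choose a set $S$ of exactly $\kappa$ of them. For $\alpha\in S$, let $\mathcal J_\alpha\subset\mathbb R^n$ be the span of the gradients of the coordinates of $z_\alpha\mapsto(I-YY^\top)\Sigma_\alpha$ at the base point. By Lemma 1 (2), $\dim\mathcal J_\alpha\ge\tau$.

By Lemma 1 (1), a linear functional on tensors can be prescribed separately on each $\mathcal T_\alpha$ with $\alpha\in S$. So keeping only the rows in $S$ maps $\mathcal J$ onto $\bigoplus_{\alpha\in S}\mathcal J_\alpha$. Let $\mathcal K$ be the image of $\mathcal J\cap\mathcal R'$. It has codimension at most $7Dp$ in this direct sum.

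Choose $c_0\in\mathcal K$ of maximal rank $k_0\le9p$. Every $c\in\mathcal K$ maps $\ker c_0$ into the image of $c_0$, since otherwise $c_0+\varepsilon c$ would have larger rank for small $\varepsilon\neq0$. Choose $k_0$ rows of $c_0$ that span its row space. Let $\mathcal K_0$ consist of the $c\in\mathcal K$ that vanish on those rows. Then

$$
\dim\mathcal K_0\ge(\kappa-k_0)\tau-7Dp .
\tag{13}
$$

A vector in the image of $c_0$ that vanishes on the chosen rows is zero. So every $c\in\mathcal K_0$ annihilates $\ker c_0$, and its rows lie in the row space of $c_0$. By the block structure, a row from sequence $i$ lies in the row space of the $i$-th block of $c_0$. The ranks of these blocks sum to $k_0$, and each sequence has at most $\min(n,\kappa)\le D$ rows in $S$. Hence $\dim\mathcal K_0\le Dk_0$.

Combine this with (6), (13) and $\tau\le D/10$:

$$
\frac{D^2}{11}\le\kappa\tau\le7Dp+9p(D+\tau)<17Dp .
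$$

This gives $D<187p$, which contradicts $D\ge200p$. ∎

**Proof of Lemma 3.** Put $h_0=\lceil m/\nu\rceil$. By Lemma 2 and (F1), the definable set

$$
\{(r,A_1,\dots,A_{h_0}):\ \|r\|=1,\ A_1,\dots,A_{h_0}\in\mathcal B_r\}
$$

has dimension at most $m-1+h_0(D^2-\nu)<h_0D^2$. Its projection to the offsets is null. We exclude this null set for each choice of $h_0$ heads.

For the remaining offsets, consider the maximum of $\|g_h\|+\sigma_\nu(\mathrm dg_h)$ over any $h_0$ heads. It is continuous and positive on the compact set $\{\|r\|=1,\ \|w\|\le\rho\}$. So it is at least some $c>0$, uniformly over the finitely many choices of heads. The lemma follows from homogeneity in $r$ and the bound $h_0-1\le(m-1)/\nu$. ∎

**Proof of Lemma 4.** Let $J$ be the Jacobian of $\mathsf{MH}$. By (5), the Hessian of $F$ is the sum of $J^\top J$, two penalty terms of rank at most one, and a block-diagonal matrix. The block of head $h$ is the quadratic form

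$$
\mathcal H_h[\delta w,\delta V]=\langle\mathrm d^2g_h[\delta w,\delta w],W_h^VW_h^O\rangle+2\langle\mathrm dg_h[\delta w],\delta V\,W_h^O\rangle+\lambda_1\|\delta w\|^2+\lambda_2\|\delta V\|^2 .
$$

The other terms have total rank at most $m+2$, and the Hessian is positive semidefinite. So the blocks have at most $m+2$ negative eigenvalues in all, and at most $(m+2)/\nu$ blocks have $\nu$ or more.

Since $H\nu>2m+1$, Lemma 3 gives a head $h$ whose block has fewer than $\nu$ negative eigenvalues and for which

$$
\|g_h\|+\sigma_\nu(\mathrm dg_h)\ge c\|r\| .
\tag{14}
$$

Stationarity in $W_h^V$ reads $g_h(W_h^O)^\top+\lambda_2W_h^V=0$. Thus $\|g_h\|\le C\lambda_2\|W^V\|$.

Let $\delta w$ range over the span of the top $\nu$ right singular vectors of $\mathrm dg_h$, and set $\delta V=-\gamma\,\mathrm dg_h[\delta w](W_h^O)^\top$. On this $\nu$-dimensional space,

$$
\mathcal H_h\le\big(C\|r\|\|W^V\|+\lambda_1\big)\|\delta w\|^2-(2\gamma-\lambda_2\gamma^2)\|W_h^O\|^2\|\mathrm dg_h[\delta w]\|^2 .
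$$

Take $\gamma=1/\lambda_2$, or let $\gamma\to\infty$ if $\lambda_2=0$. The form cannot be negative definite on this space, so

$$
\sigma_\nu(\mathrm dg_h)^2\le C\lambda_2\big(\|r\|\|W^V\|+\lambda_1\big).
$$

Inserting both bounds into (14) gives

$$
\|r\|^2\le C\big(\lambda_2^2\|W^V\|^2+\lambda_2\|W^V\|\|r\|+\lambda_1\lambda_2\big).
$$

The middle term is at most $\frac12\|r\|^2+\frac12C^2\lambda_2^2\|W^V\|^2$, which proves (7). ∎
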